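# Invariant kernels on power-law fields: when symmetry changes the scaling exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models with built-in symmetry have been observed to follow steeper scaling laws than unconstrained ones, even when the group is tiny compared with the input dimension. In that situation, existing theory gives either a better prefactor or a change of exponent that vanishes as the input dimension grows. We determine when the exponent changes for inner-product kernels on Gaussian fields with covariance eigenvalues of order $j^{-\alpha}$. The fields live on a $D$-dimensional domain, and $G$ is any compact group of its isometries. The exponent changes if and only if $G$ is infinite and the kernel is a polynomial. For degree $p$, it rises from $\alpha$ to $\alpha\,pD/(pD-q_p)$, where $q_p$ is the dimension of a generic orbit of $p$ points. The same formula holds for Poisson point clouds, and a strict improvement holds under moment conditions alone. For the RBF kernel, symmetry instead multiplies the effective sample size by $\exp((c+o(1))\sqrt{\log n})$, with $c$ explicit. We derive the risk of kernel ridge regression with and without symmetry, together with matching minimax lower bounds.

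## 1 Introduction

Suppose that we observe $n$ independent pairs $(x_i,y_i)$, where $x_i\sim\nu$ and $y_i=f_\star(x_i)+\xi_i$ with independent standard Gaussian noise. A compact group $G$ acts on the inputs and preserves both $\nu$ and $f_\star$. Given a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, kernel ridge regression (KRR) returns

$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda\|f\|_{\mathcal H}^2. \tag{1.1}$$

Its excess risk is $R(\hat f_\lambda)=\mathbb E\|\hat f_\lambda-f_\star\|^2_{L^2(\nu)}$. When $k(gx,gx')=k(x,x')$, the symmetry is built into the method by replacing $k$ with its Haar average

$$k_G(x,x')=\int_G k(x,gx')\,dg. \tag{1.2}$$

If the eigenvalues of a kernel in $L^2(\nu)$ decay like $m^{-a}$, the risk over its unit ball decays like $n^{-a/(a+1)}$ (Caponnetto and De Vito, 2007). We call $a$ the *exponent* of the kernel. Two kinds of gain from (1.2) are understood.

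- **Prefactor:** For a finite group acting on a sphere, averaging is asymptotically worth $|G|$ times more data (Bietti et al., 2021). For isotropic inputs in high dimension $d$, it saves a fixed power of $d$, the same at every polynomial degree (Mei et al., 2021).
- **Dimension:** For Sobolev kernels on a $d$-dimensional input manifold, averaging replaces $d$ by the dimension of the quotient (Tahmasebi and Jegelka, 2023). The exponent is multiplied by at most $d/(d-\dim G)$.

When $d\gg\dim G$, neither result predicts a visible change in the slope of a learning curve. Yet Batzner et al. (2022) and Ngo and Ravanbakhsh (2026) report clearly steeper slopes for rotation-equivariant force fields, where $\dim G=3$ and $d$ is three times the number of atoms. This leaves the following question open:

> *Can a small symmetry group change the scaling exponent on high-dimensional data, and if so, for which models and by how much?*

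We answer it for kernel methods whose inputs are signals on a domain moved by the group. Let $M$ be a closed connected Riemannian manifold of dimension $D$. Let $G$ be a closed subgroup of its isometry group, and put $q=\dim G$. Inputs lie in $E=L^2(M)$, where $G$ acts by $(gx)(z)=x(g^{-1}z)$. Let $(\omega_j,e_j)$ be the eigenpairs of $(1-\Delta)^{1/2}$, with $1=\omega_1\le\omega_2\le\cdots$. Weyl's law gives $\omega_j^D\sim j/w$ for a constant $w>0$. For $\alpha>1$, set

$$\Sigma=(1-\Delta)^{-\alpha D/2},\qquad\text{with eigenvalues}\quad\sigma_j=\omega_j^{-\alpha D}\sim(w/j)^{\alpha}. \tag{1.3}$$

We consider two infinite-dimensional input laws. The *Gaussian field* is $x\sim\mathcal N(0,\Sigma)$. The *Poisson cloud* is $x=\sum_a\psi_{z_a}$, where $\psi_z=\Sigma^{1/2}\delta_z$ is a bump centred at $z$ and $\{z_a\}$ is a Poisson process on $M$ of constant intensity $\rho>0$. Our **main contributions** are:

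- **Polynomial kernels:** We find the eigenvalues of $k_G$ up to constants, for every $M$, $G$ and degree $p\ge2$. Every infinite group raises the exponent. For translations the factor is $p/(p-1)$, whatever the input resolution.
- **Kernels of infinite degree:** No group changes their exponent on Gaussian fields. For the RBF kernel, we find the leading term of the remaining subpolynomial gain, including its constant.
- **Excess risk:** We compute the rates of KRR with $k$ and with $k_G$ on the same class of invariant targets. The second rate is minimax optimal.

### Further related works

**Kernels on power-law data:** Building on Liang et al. (2020), Wortsman and Loureiro (2025) use a triangular change of basis to compare the eigenvalues of polynomial kernels with products of covariance eigenvalues. They then order these products by counting divisors. Paquette et al. (2026) obtain the sharp order $(\log^{p-1}m/m)^\alpha$ for random features with monomial activations. These results do not involve a group. Lemma A.1 is an equivariant version of that change of basis, which we also extend to Poisson inputs.

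**Invariant kernels:** Elesedy (2021) proves a strict benefit from averaging a kernel predictor. Díaz et al. (2025) study the rank of invariant polynomial kernels. On point clouds, the rotation average of $\langle x,x'\rangle^p$ is the unnormalized SOAP construction of Bartók et al. (2013).

**Counting products:** Counting frequency tuples with bounded product is the basis of hyperbolic cross approximation (Dũng et al., 2018). With unboundedly many factors it becomes the problem of unordered factorizations, solved by Oppenheim (1927). We count the invariants of a group action under the same constraints.

### Notation

We write $\lambda_m(k)$ for the $m$-th largest eigenvalue of $k$ in $L^2(\nu)$. The numbers of eigenvalues of $k$ and $k_G$ that are at least $\lambda$ are $N(\lambda)$ and $N_G(\lambda)$. For a representation $V$ of $G$, we denote its invariant subspace by $V^G$, and $P=\int g\,dg$ is the projection onto it. We set $E_F=\mathrm{span}\{e_j:\omega_j\le F\}$. Constants $c,C$, and those in $\asymp$ and $\lesssim$, may depend on $M$, $G$, the input law and the kernel.

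## 2 Main results

A polynomial of degree $l$ in a field is described by a function of $l$ points of $M$. What matters is therefore the action of $G$ on $M^l$.

**Definition 1 (Orbit dimension).** Let $q_l$ be the largest dimension of an orbit of the diagonal action of $G$ on $M^l$.

We have $q_l=q$ for $l\ge D+1$. If $G$ is infinite, then $1\le q_l<lD$ for all $l\ge2$. Both facts follow from Lemma B.1.

### 2.1 Spectrum of invariant kernels

**Assumption 2.1.** The kernel is $k(x,x')=h(\langle x,x'\rangle)$, where $h(t)=\sum_lh_lt^l$ has nonnegative coefficients and degree $p\in\{2,3,\dots,\infty\}$. If $p<\infty$, the input is a Gaussian field or a Poisson cloud. If $p=\infty$, it is a Gaussian field and $\mathbb E\,h(a\|x\|^2)<\infty$ for some $a>1$.

With $a=1$, the last condition says that $k$ is trace class.

**Theorem 1.** *Under Assumption 2.1, as $m\to\infty$:*

1. *If $p<\infty$ and $G$ is finite, then $\lambda_m(k_G)\asymp(\log^{p-1}m/m)^{\alpha}$. In particular, this holds for $k$ itself.*
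2. *If $p<\infty$ and $G$ is infinite, then*
$$\lambda_m(k_G)\asymp m^{-\alpha_G},\qquad\alpha_G=\alpha\,\frac{pD}{pD-q_p}>\alpha. \tag{2.1}$$
3. *If $p=\infty$, then $\lambda_m(k_G)=m^{-\alpha+o(1)}$ for every $G$.*

*Sketch of the proof.* Up to constants, the eigenvalues of $k_G$ are those of the operators $\Sigma^{\otimes l}$ on invariant symmetric tensors. The tensors whose factors have frequencies at most $F_1\ge\dots\ge F_l$ form a space of dimension about $\prod_iF_i^D$. We show that the invariant ones make up a fraction at most $C\prod_iF_i^{-(q_i-q_{i-1})}$ of it. The increments $q_i-q_{i-1}$ are nonincreasing, and the first exceeds the second when $G$ is infinite. For a given product $\prod_iF_i$, the count is therefore dominated by equal frequencies. This gives (2.1) and removes the logarithm. As $l\to\infty$, the gain in the exponent tends to zero. Appendices A and B contain the full proof. ∎

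**Remark 1 (Finite resolution).** Replace $x$ by its projection on $E_F$, so that the input dimension is $d=\dim E_F$. Then (2.1) holds for all $m\le c\,d^{\,p-q_p/D}$, which is a constant fraction of the rank of $k_G$. Meanwhile $\lambda_m(k)\gtrsim m^{-\alpha}$ for $m\le c\,d^p$. All constants are independent of $d$.

The strict improvement needs no independence between coordinates.

**Proposition 1.** *Let $G$ be infinite, and let $h$ be a polynomial of degree $p\ge2$ with nonnegative coefficients and $h_1>0$. Let $\nu$ be any law on $E$ with $\mathbb E[x\otimes x]\succeq c\Sigma$ and $\mathbb E\langle x,e_j\rangle^{2p}\le C\sigma_j^p$ for all $j$. Then*

$$\lambda_m(k)\gtrsim m^{-\alpha},\qquad\lambda_m(k_G)\le m^{-\alpha'+o(1)},\qquad\alpha'=1+(\alpha-1)\frac{pD}{pD-q_p}>\alpha.$$

Part 3 of Theorem 1 leaves room for a gain smaller than any power. We compute it for the RBF kernel

$$k(x,x')=\exp\big(-\tfrac\eta2\|x-x'\|^2\big),\qquad\eta>0. \tag{2.2}$$

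**Theorem 2.** *Let $x$ be a Gaussian field and let $k$ be the kernel (2.2). Put $A=w\eta^{1/\alpha}$, $\gamma=q/D$ and $L=\lambda^{-1/\alpha}$. As $\lambda\to0$,*

$$N_G(\lambda)=L\exp\Big(\big(\kappa(A,\gamma)+o(1)\big)\sqrt{\log L}\Big),$$

*where $\kappa(A,0)=2\sqrt A$ and, for $\gamma>0$,*

$$\kappa(A,\gamma)=2\,\mathrm{sign}(A-\gamma)\sqrt{A-\gamma-\gamma\log(A/\gamma)}. \tag{2.3}$$

*Sketch of the proof.* The eigenvalues are now indexed by monomials of all degrees. Requiring invariance of monomials with top frequency $F$ costs a factor $F^{-q}$. Lowering $F$ reduces this cost but leaves fewer monomials. The two effects balance when $\log F$ is of order $\sqrt{\log L}$, and the saddle point gives (2.3). See Appendix C. ∎

The function $\kappa$ is strictly decreasing in $\gamma$. For every infinite group, the ratio $N(\lambda)/N_G(\lambda)$ therefore grows faster than any power of $\log(1/\lambda)$.

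### 2.2 Consequences for learning

Let $\mathcal B$ be the set of invariant functions in the unit ball of $\mathcal H$. It is also the unit ball for $k_G$. We compare

$$\mathcal R_n(k)=\inf_{\lambda>0}\ \sup_{f_\star\in\mathcal B}R(\hat f_\lambda),$$

the same quantity $\mathcal R_n(k_G)$ for KRR with $k_G$, and the minimax risk $\mathcal R_n^*$ over $\mathcal B$ among all estimators.

**Theorem 3.** *Let $G$ be infinite.*

1. *Under Assumption 2.1 with $p<\infty$,*
$$\mathcal R_n^*\asymp\mathcal R_n(k_G)\asymp n^{-\frac{\alpha_G}{\alpha_G+1}},\qquad\mathcal R_n(k)\asymp\Big(\frac{\log^{p-1}n}{n}\Big)^{\frac{\alpha}{\alpha+1}}.$$
2. *In the setting of Theorem 2, each of the three risks equals*
$$n^{-\frac\alpha{\alpha+1}}\exp\Big(\frac{\alpha\kappa+o(1)}{(\alpha+1)^{3/2}}\sqrt{\log n}\Big),$$
*with $\kappa=\kappa(A,\gamma)$ for $\mathcal R_n^*$ and $\mathcal R_n(k_G)$, and $\kappa=2\sqrt A$ for $\mathcal R_n(k)$.*

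The proof is in Appendix D.

**Remark 2.**

- The lower bound for $k$ uses only invariant targets and covers every ridge parameter. It is a separation between two methods on one problem.
- For the RBF kernel, symmetry is worth a factor $\exp\big((2\sqrt A-\kappa(A,\gamma)+o(1))\sqrt{\log n/(\alpha+1)}\big)$ in sample size.
- For polynomial $k$, the ridge $\lambda\asymp\mathcal R_n(k)$ attains the unconstrained rate. At this ridge, averaging the fitted predictor over $G$ does not improve the exponent. Ngo and Ravanbakhsh (2026) likewise find that test-time augmentation changes only the prefactor.

## 3 Examples

**Example 1 (Translations).** Let $M$ be a flat torus and $G$ its translations. Then $q_l=D$ and $\alpha_G=\alpha p/(p-1)$. A product of Fourier coefficients is invariant exactly when its frequencies sum to zero. The power spectrum ($p=2$) has exponent $2\alpha$, and the bispectrum ($p=3$) has exponent $3\alpha/2$.

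**Example 2 (Spherical signals).** For $M=S^2$ and $G=SO(3)$, we have $q_1=2$ and $q_l=3$ for $l\ge2$. The exponent is multiplied by $2p/(2p-3)$. This equals $4$ for quadratic kernels and $2$ for cubic ones.

**Example 3 (Atomic environments).** Take a Poisson cloud in $M=S^3$, and let $SO(3)$ rotate it about a fixed centre. Again $q_l=3$ for $l\ge2$, so the SOAP-type kernel of degree $p$ has exponent $\alpha p/(p-1)$. The mean number of atoms affects only the constants. For $\alpha=3/2$ and $p=2$, the risk improves from $n^{-3/5}$, up to a logarithm, to $n^{-3/4}$. Counting the degrees of freedom of thirty atoms would suggest a factor of only $90/87$ in the kernel exponent.

## Conclusion

On power-law fields, the effect of a symmetry depends on the number of points that interact in the model. Under a continuous group, kernels of bounded degree obtain a strictly better exponent, independently of the input dimension. Kernels of infinite degree keep their exponent, although the RBF kernel still gains an unbounded factor. These results concern fixed kernels. Whether trained equivariant networks owe their steeper slopes to a bounded effective interaction order remains open, as does the case of infinite degree on point clouds.

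## A From eigenvalues to monomials

A *monomial* of degree $l$ is a symmetric product $e_{j_1}\cdots e_{j_l}\in\mathrm{Sym}^lE$. Its *height* is $(\omega_{j_1}\cdots\omega_{j_l})^D$. It is an eigenvector of $\Sigma^{\otimes l}$, with eigenvalue equal to its height to the power $-\alpha$.

Since $G$ preserves each Laplace eigenspace, it preserves the span of the monomials of degree $l$ and height at most $L$. Let $X_l(L)$ be the dimension of the invariant part of this span.

**Lemma A.1.** *If $p<\infty$, then for both input laws*

$$X_p(c\lambda^{-1/\alpha})\le N_G(\lambda)\le\sum_{l=0}^pX_l(C\lambda^{-1/\alpha}).$$

*Proof.* Let $\mathcal F=\bigoplus_{l\le p}\mathrm{Sym}^lE$ and $\Gamma=\bigoplus_{l\le p}\Sigma^{\otimes l}$. For $\theta\in\mathcal F$, put $f_\theta(x)=\sum_l\langle\theta_l,x^{\otimes l}\rangle$. We first show that

$$\mathbb Ef_\theta^2=\|\Gamma^{1/2}\Lambda\theta\|^2, \tag{A.1}$$

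where $\Lambda$ is bounded, commutes with $G$, and is block triangular with positive multiples of the identity on the diagonal. Under both laws $\|x\|$ has all moments, so each $\mathbb Ex^{\otimes i}$ is an invariant tensor of finite norm.

*Gaussian field.* The Hermite expansion gives

$$\mathbb Ef_\theta^2=\sum_j\frac1{j!}\big\|(\Sigma^{1/2})^{\otimes j}\,\mathbb E\nabla^jf_\theta\big\|^2.$$

Here $\mathbb E\nabla^jf_\theta$ is the sum over $l\ge j$ of $l!/(l-j)!$ times the contraction of $\theta_l$ with $\mathbb Ex^{\otimes(l-j)}$. This proves (A.1).

*Poisson cloud.* Put $s=\alpha D/2>D/2$. We claim that restriction to the diagonal is bounded from the Hilbert tensor product $H^s(M)\otimes H^s(M)$ to $H^s(M)$. A smooth partition of unity $\sum_i\varphi_i^2=1$ reduces the claim to $\mathbb R^D$. There, the restriction of $f$ has Fourier transform proportional to $\int\hat f(\xi-\xi',\xi')\,d\xi'$. The claim follows from Cauchy–Schwarz and

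$$\int(1+|\xi-\xi'|^2)^{-s}(1+|\xi'|^2)^{-s}\,d\xi'\le C(1+|\xi|^2)^{-s}.$$

Now $\Sigma^{1/2}:E\to H^s(M)$ is an isomorphism and $\langle v,\psi_z\rangle=(\Sigma^{1/2}v)(z)$. The adjoint of the restriction is thus a bounded map $B_2:E\to E^{\otimes2}$ with $B_2\psi_z=\psi_z^{\otimes2}$. Iterating gives bounded maps $B_a$ with $B_a\psi_z=\psi_z^{\otimes a}$ for all $a\ge1$. They commute with $G$, because $g\psi_z=\psi_{gz}$ and the $\psi_z$ span a dense subspace.

Let $\partial_zf(x)=f(x+\psi_z)-f(x)$. The Fock space identity for square-integrable Poisson functionals (Last and Penrose, 2011, Theorem 1.1) states that

$$\mathbb Ef_\theta^2=\sum_j\frac{\rho^j}{j!}\int_{M^j}\big(\mathbb E\,\partial_{z_1}\cdots\partial_{z_j}f_\theta\big)^2dz.$$

By the multinomial formula,

$$\mathbb E\,\partial_{z_1}\cdots\partial_{z_j}f_\theta=\sum_{l=j}^p\ \sum_{\substack{a_0+\dots+a_j=l\\ a_0\ge0,\ a_1,\dots,a_j\ge1}}\binom{l}{a_0,\dots,a_j}\Big\langle\theta_l,\ \mathbb Ex^{\otimes a_0}\otimes\bigotimes_{i=1}^jB_{a_i}\psi_{z_i}\Big\rangle.$$

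This equals $\langle\theta_j',\psi_{z_1}\otimes\dots\otimes\psi_{z_j}\rangle$ for a symmetric tensor $\theta'_j$, which is $j!\,\theta_j$ plus a bounded equivariant linear function of $(\theta_l)_{l>j}$. Since $\int\psi_z\otimes\psi_z\,dz=\Sigma$, we obtain (A.1).

*Conclusion.* The kernel $k$ has feature map $\phi(x)=(\sqrt{h_l}\,x^{\otimes l})_l$, and $k_G$ has feature map $P\phi$. Let $H$ multiply the $l$-th block by $\sqrt{h_l}$. The nonzero eigenvalues of $k_G$ are those of the quadratic form $\|\Gamma^{1/2}\Lambda H\theta\|^2$ on $\mathcal F^G$. They are at most $\|\Lambda H\|^2$ times those of $\Gamma$ on $\mathcal F^G$, which gives the upper bound. On $(\mathrm{Sym}^pE)^G$ the form is at least $c\langle\theta,\Sigma^{\otimes p}\theta\rangle$, so the min–max principle gives the lower bound. ∎

**Lemma A.2.** *Let $x$ be a Gaussian field. Let $k$ be the kernel (2.2), or $\exp(\eta\langle x,x'\rangle)$ with $0<\eta<1/2$. There are $b_j\in(0,1)$, given by an increasing function of $\sigma_j$ and satisfying $b_j\sim\eta\sigma_j$, with the following property. Up to a common positive factor, the eigenvalues of $k_G$ are those of $\bigoplus_{l\ge0}\mathrm{diag}(b_j)^{\otimes l}$ on $\bigoplus_{l\ge0}(\mathrm{Sym}^lE)^G$.*

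*Proof.* Both kernels are products over the coordinates. Mehler's formula diagonalizes each factor (see Rasmussen and Williams, 2006, §4.3.1, for the first). For $i\ge0$, the eigenvalues are, respectively,

$$(1-b_j)b_j^i\ \ \text{with}\ \ \frac{b_j}{(1-b_j)^2}=\eta\sigma_j,\qquad\sqrt{1+b_j^2}\;b_j^i\ \ \text{with}\ \ \frac{b_j}{1+b_j^2}=\eta\sigma_j.$$

The eigenfunctions are a fixed exponential of a quadratic times rescaled Hermite polynomials. On an eigenspace $U$ of $\Sigma$, taking the leading homogeneous part identifies the eigenfunctions of total degree $i$ with $\mathrm{Sym}^iU$. This identification commutes with $O(U)$, and hence with $G$.

This proves the lemma for the kernel truncated to finitely many eigenspaces. By dominated convergence, the truncated kernels and their averages converge in Hilbert–Schmidt norm, so their eigenvalues converge. The prefactors have a positive finite product because $\sum_jb_j<\infty$. ∎

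## B Counting invariants

We use four classical facts. Here $K$ is a compact Lie group acting isometrically on a closed connected manifold $Y$, with largest orbit dimension $q_K$.

- **Principal orbits** (Bredon, 1972). There is a dense open invariant set of *principal* points. Their stabilizers are conjugate and their orbits have dimension $q_K$.
- **Slices** (Bredon, 1972). If a point has trivial stabilizer, it lies in an embedded closed cube $S$ of dimension $\dim Y-\dim K$ such that the action map $K\times S\to Y$ is a smooth embedding.
- **Equivariant Weyl law** (Brüning and Heintze, 1978; Donnelly, 1978). For $F\ge1$, the invariant eigenfunctions of $(1-\Delta_Y)^{1/2}$ with eigenvalue at most $F$ span a space of dimension $\asymp F^{\dim Y-q_K}$.
- **Heat kernel bounds** (Li and Yau, 1986). For all $t>0$, the heat kernel $p_t(z,z')$ of $M$ is bounded above and below by expressions $C\min(t,1)^{-D/2}e^{-c\,\mathrm{dist}(z,z')^2/t}$, with different constants in the two bounds.

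We also use that $\dim V^G$ is additive over direct sums and cannot increase on passing to a subrepresentation or a quotient.

### B.1 Invariants in tensor products

Call a tuple $(z_1,\dots,z_l)$ *regular* if each $z_i$ is principal for the stabilizer of $(z_1,\dots,z_{i-1})$. By induction, regular tuples are dense and their stabilizers are conjugate to a fixed group $G_l$, with $G=G_0\supset G_1\supset\cdots$. Let

$$\delta_i=\dim G_{i-1}-\dim G_i.$$

This is the largest orbit dimension of $G_{i-1}$ on $M$, so $D\ge\delta_1\ge\delta_2\ge\cdots$. Fix $r=D+2$, and let $\mathfrak S_r$ denote the symmetric group.

**Lemma B.1.**

1. *$q_l=\delta_1+\dots+\delta_l$.*
2. *$q_{D+1}=q$, and some point of $M^r$ has trivial stabilizer in $G\times\mathfrak S_r$.*
3. *If $q>0$, then $\delta_1>\delta_2$.*

*Proof.* (1) The principal points of $M^l$ form a nonempty open set, so one of them is a regular tuple.

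(2) Take $z_0$ and the points $\exp_{z_0}(v_i)$, where $v_1,\dots,v_D$ is a basis of short tangent vectors. An isometry fixing them has identity differential at $z_0$, so it is the identity. Add one more nearby point and perturb the tuple so that all pairwise distances are distinct and positive. If $(g,\pi)$ fixes this tuple, then $\pi$ preserves every unordered pair. Since $r\ge3$, the permutation $\pi$ is trivial, and then so is $g$.

(3) Suppose that $q_2=2q_1$. At a principal pair $(z,z')$, the tangent space of the orbit is then all of $T_z(Gz)\times T_{z'}(Gz')$. The function $\mathrm{dist}(z,z')^2$ is invariant and is smooth near the diagonal. Differentiating it gives $\langle X(z),\exp_z^{-1}z'\rangle=0$ for every vector field $X$ generated by $G$. By density this holds for all nearby pairs. Hence $X=0$, and $q=0$. ∎

**Lemma B.2.** *For every finite-dimensional representation $V$ of $G$ and all $F_1,\dots,F_l\ge1$,*

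$$\dim\big(V\otimes E_{F_1}\otimes\dots\otimes E_{F_l}\big)^G\le C_l\,\dim V\,\prod_{i=1}^lF_i^{D-\delta_i}.$$

*Proof.* *Step 1: a net for one point.* Let $K$ be conjugate to $G_{i-1}$. Choose a maximal family of principal $K$-orbits $O_a$ at mutual distance at least $1/F$. By density, every point of $M$ is within $1/F$ of one of them.

The functions $(1-2F\,\mathrm{dist}(\cdot,O_a))_+$ are invariant and are nonzero on disjoint sets. For any subset of $M$, the $2t$-neighbourhood has at most $C$ times the volume of the $t$-neighbourhood. To see this, take a maximal $2t$-separated subset and use volume doubling of balls. These functions therefore have Rayleigh quotient at most $CF^2$. By min–max and the equivariant Weyl law, there are at most $CF^{D-\delta_i}$ of them. The constant is the same for all conjugates of $G_{i-1}$.

*Step 2: a net for tuples.* There is a set $\mathcal Z$ of at most $C\prod_iF_i^{D-\delta_i}$ regular tuples such that every $z\in M^l$ satisfies

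$$\mathrm{dist}(gz_i,\zeta_i)\le1/F_i\quad\text{for all }i\le l,$$

for some $g\in G$ and $\zeta\in\mathcal Z$. We build it by induction. Given $(\zeta_1,\dots,\zeta_{i-1})$, apply Step 1 to its stabilizer, and let $\zeta_i$ range over one point from each chosen orbit. An element of that stabilizer moves the $i$-th point within $1/F_i$ of some $\zeta_i$, without changing the earlier distances.

*Step 3: the trace.* The operator $Q=\bigotimes_ie^{\Delta/F_i^2}$ commutes with $G$, has a positive kernel, and is at least $e^{-l}$ on $\bigotimes_iE_{F_i}$. The dimension in the lemma is thus at most

$$e^l\,\mathrm{tr}\big(P(I_V\otimes Q)\big)=e^l\int_G\mathrm{tr}_V(g)\int_{M^l}Q(z,gz)\,dz\,dg\le e^l\dim V\int_{M^l}\bar Q(z)\,dz,$$

where $\bar Q(z)=\int_GQ(z,gz)\,dg$ is an invariant function.

By the heat kernel bounds, there is a constant $a$ such that $p_t(z,\cdot)\le Cp_{at}(\zeta,\cdot)$ whenever $\mathrm{dist}(z,\zeta)\le\sqrt t$. Let $Q'=\bigotimes_ie^{a\Delta/F_i^2}$. Moving $z$ close to $\mathcal Z$ by Step 2 gives

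$$\bar Q(z)\le C\sum_{\zeta\in\mathcal Z}\int_GQ'(\zeta,gz)\,dg.$$

Each summand has integral one over $z$. Hence $\int\bar Q\le C|\mathcal Z|$. ∎

Fix a norm on the Lie algebra of $G$.

**Lemma B.3.** *There is $C_0\ge1$ with the following property. Let $F\ge1$, and let $V$ be a finite-dimensional orthogonal representation on which unit elements of the Lie algebra act with norm at most $F$. Then*

$$\dim\big(V\otimes\mathrm{Sym}^rE_{C_0F}\big)^G\ge F^{rD-q}\dim V.$$

*Proof.* Let $K=G\times\mathfrak S_r$ act on $V$ through $G$. Then $(V\otimes\mathrm{Sym}^rE)^G$ is the space of square-integrable $K$-equivariant maps $M^r\to V$.

Take a slice $S$, of dimension $rD-q$, at the point given by Lemma B.1(2). For $\varphi\in H_0^1(S;V)$, define $f(gs)=g\varphi(s)$ for $g\in K$ and $s\in S$, and set $f=0$ elsewhere. This map is equivariant. By compactness of $K\times S$,

$$\|f\|^2\ge c\|\varphi\|^2,\qquad\|\nabla f\|^2\le C\big(\|\nabla\varphi\|^2+F^2\|\varphi\|^2\big),$$

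with constants independent of $V$. Let $\varphi$ range over the $V$-valued combinations of products of the first $\lceil F\rceil$ sine functions in each coordinate. This gives a space of dimension at least $F^{rD-q}\dim V$ on which $\|\nabla f\|^2\le CF^2\|f\|^2$. By min–max, there are at least that many independent equivariant Laplace eigenfunctions with eigenvalue at most $CF^2$. They lie in $V\otimes\mathrm{Sym}^rE_{C_0F}$. ∎

### B.2 Proof of Theorem 1

**Lemma B.4.** *Let $l\ge1$ and $L\to\infty$. If $q=0$, then $X_l(L)\asymp L\log^{l-1}L$. If $q>0$, then $X_l(L)\asymp L^{1-q_l/(lD)}$.*

*Proof.* Suppose that $q=0$. The classical divisor estimate says that $\asymp L\log^{l-1}L$ tuples of positive integers satisfy $j_1\cdots j_l\le L$. Since $\omega_j^D\asymp j$, this bounds $X_l$ above. By the equivariant Weyl law, the $j$-th invariant eigenfunction on $M$ also has $\omega^D\asymp j$. Symmetric products of these eigenfunctions give the lower bound.

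Suppose that $q>0$. The case $l=1$ is the equivariant Weyl law, so let $l\ge2$. The same law for $G\times\mathfrak S_l$ acting on $M^l$ gives

$$\dim(\mathrm{Sym}^lE_F)^G\gtrsim F^{lD-q_l}. \tag{B.1}$$

Taking $F=L^{1/(lD)}$ proves the lower bound.

For the upper bound, sort the factors of each monomial into the shells $2^a\le\omega^D<2^{a+1}$. Lemma B.2 gives

$$X_l(L)\le C\sum_{\substack{a_1\ge\dots\ge a_l\ge0\\a_1+\dots+a_l\le\log_2L}}2^{\sum_i(1-\delta_i/D)a_i}.$$

Put $s=\sum_ia_i$ and $t=a_1-a_l$. Both $(a_i)$ and $(\delta_i)$ are nonincreasing, and $\delta_1-\delta_l\ge1$ by Lemma B.1(3). Therefore

$$\sum_i\delta_ia_i=\frac{q_l}{l}s+\frac1l\sum_{i<j}(\delta_i-\delta_j)(a_i-a_j)\ge\frac{q_ls+t}{l}.$$

At most $(t+1)^{l-1}$ tuples have given values of $s$ and $t$. Since $q_l<lD$,

$$X_l(L)\le C\sum_{s\le\log_2L}2^{(1-q_l/(lD))s}\sum_{t\ge0}(t+1)^{l-1}2^{-t/(lD)}\lesssim L^{1-q_l/(lD)}.\qquad∎$$

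The ratio $q_l/l$ is nonincreasing in $l$. The term $l=p$ therefore dominates the sum in Lemma A.1, and $N_G(\lambda)\asymp X_p(\lambda^{-1/\alpha})$. Inverting this relation proves parts 1 and 2 of Theorem 1.

For part 3, note that $k\succeq h_l\langle x,x'\rangle^l$ as kernels. Lemmas A.1 and B.4 give

$$N_G(\lambda)\ge c_l\,\lambda^{-(1-q/(lD))/\alpha}$$

for small $\lambda$, for each of the infinitely many $l\ge2$ with $h_l>0$.

Conversely, since $\sigma_1=1$, we have $\mathbb E\|x\|^{2l}\ge(2l-1)!!\ge2^ll!/(2l+1)$. Assumption 2.1 thus forces $h_l\le C\eta^l/l!$ for some $\eta<1/2$, so $k\preceq C\exp(\eta\langle x,x'\rangle)$. By Lemma A.2, for every $t>1/\alpha$,

$$\sum_m\lambda_m(k)^t\lesssim\prod_j(1-b_j^t)^{-1}<\infty.$$

Hence $N_G(\lambda)\le N(\lambda)\le\lambda^{-1/\alpha-o(1)}$, which completes the proof. ∎

*Proof of Remark 1.* Projecting the input compresses the feature covariance, so the upper bounds persist. For each $1\le F'\le F$, (B.1) and the proof of Lemma A.1 give at least $cF'^{\,pD-q_p}$ eigenvalues of size at least $cF'^{-\alpha pD}$. The same argument applies to the trivial group. Finally, Lemma B.2 bounds the rank of $k_G$ by $CF^{pD-q_p}$, and $d\asymp F^D$. ∎

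### B.3 Proof of Proposition 1

The bound for $k$ follows from $k\succeq h_1\langle x,x'\rangle$.

Let $\Pi$ project $\mathcal F$ onto the monomials of height at most $L=c\,m^{pD/(pD-q_p)}$. It commutes with $P$. By Lemma B.4, $P\Pi$ has rank at most $m$ when $c$ is small. Hölder's inequality gives $\mathbb E\prod_{i\le l}\langle x,e_{j_i}\rangle^2\le C\prod_i\sigma_{j_i}$ for $l\le p$. For any $1<t<\alpha$, it follows that

$$m\,\lambda_{2m}(k_G)\le\sum_{j>m}\lambda_j(k_G)\le\mathbb E\|(I-\Pi)\phi(x)\|^2\le CL^{t-\alpha}\sum_{l\le p}\Big(\sum_j\omega_j^{-Dt}\Big)^l.$$

The last sum is finite. Letting $t\downarrow1$ proves the claim. ∎

## C Ordering the spectrum of the RBF kernel

With $b_j$ from Lemma A.2, give $e_j$ the *energy* $\varepsilon_j=-\alpha^{-1}\log b_j>0$. Then $e^{\varepsilon_j}\sim j/A$ and $e^{\varepsilon_j}\asymp\omega_j^D$. The energy of a monomial is the sum of the energies of its factors.

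Let $X(T)$ be the dimension of the invariant part of the span of all monomials of energy at most $T$. Lemma A.2 gives $N_G(\lambda)=X(\log L+O(1))$. Theorem 2 thus reduces to

$$\log X(\tau^2)=\tau^2+\kappa(A,\gamma)\,\tau+o(\tau)\qquad(\tau\to\infty). \tag{C.1}$$

### C.1 Monomials without large factors

Let $\Psi(T,t)$ count the monomials of energy at most $T$ whose factors all have energy at most $t$. For $u\in\mathbb R$ and $v>0$, put

$$s=1+u/\tau,\qquad\Phi_v(u)=A\int_0^ve^{-ut}\,dt.$$

Since $e^{-\varepsilon_j}\sim A/j$, comparison with an integral gives

$$Z:=\sum_{\varepsilon_j\le v\tau}e^{-s\varepsilon_j}=\tau\,\Phi_v(u)+o(\tau). \tag{C.2}$$

This holds uniformly for bounded $(u,v)$. It also holds for $v=\infty$ with $u>0$ fixed.

**Lemma C.1.**

1. *For all $T$, $\log\Psi(T,v\tau)\le sT+\tau\Phi_v(u)+o(\tau)$, with the same uniformity as in (C.2).*
2. *Fix $K\ge0$ and $(u,v)$ with $v<\infty$ and $\Phi_v'(u)=-1$. Then*
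$$\log\Psi(\tau^2-K\tau,v\tau)\ge\tau^2+\big(u+\Phi_v(u)-K\big)\tau+o(\tau).$$

*Proof.* (1) Rankin's bound gives

$$\Psi(T,v\tau)\le e^{sT}\prod_{\varepsilon_j\le v\tau}(1-e^{-s\varepsilon_j})^{-1}.$$

The logarithm of the product is $Z+O(1)$, because $\sum_je^{-2s\varepsilon_j}$ is bounded for $s\ge3/4$.

(2) Fix $0<\epsilon<v$. Put $T=\tau^2-K\tau$ and $J=[T-\epsilon\tau,T]$. Draw independent indices from $\{j:\varepsilon_j\le v\tau\}$ with probabilities $e^{-s\varepsilon_j}/Z$, and let $S_i$ be the total energy of the first $i$ of them. An $i$-tuple with energy in $J$ has probability at most $Z^{-i}e^{-s(T-\epsilon\tau)}$. Each monomial of degree $i$ comes from at most $i!$ tuples. Hence

$$\Psi(T,v\tau)\ge e^{s(T-\epsilon\tau)}\sum_i\frac{Z^i}{i!}\,\mathbb P(S_i\in J). \tag{C.3}$$

By (C.2), a step divided by $\tau$ converges in law to the density $Ae^{-ut}/\Phi_v(u)$ on $[0,v]$. This density is bounded below and has mean $1/\Phi_v(u)$.

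The walk must enter the interval of length $v\tau$ that ends at the midpoint of $J$. From any point of that interval, the steps landing in $J$ include a subinterval of $[0,v\tau]$ of length $\epsilon\tau/2$. For large $\tau$, the walk therefore visits $J$ with probability at least some $c_\epsilon>0$.

By the law of large numbers, with probability $1-o(1)$ all such visits occur at times $i=(1+o(1))Z$. At these times Stirling's formula gives $Z^i/i!=e^{Z+o(\tau)}$. The sum in (C.3) is thus at least $e^{Z+o(\tau)}$. Let $\epsilon\downarrow0$. ∎

Define $\Theta(u,v)=u+\Phi_v(u)-\gamma v$, and write $\kappa=\kappa(A,\gamma)$.

**Lemma C.2.** *Let $\gamma>0$.*

1. *Some pair $(u,v)$ satisfies $\Phi_v'(u)=-1$ and $\Theta(u,v)=\kappa$.*
2. *For every $\epsilon>0$ there is a bounded function $u(v)$ with $\Theta(u(v),v)\le\kappa+\epsilon$ for all $v>0$.*

*Proof.* If $A=\gamma$, then $\Theta(0,v)=0$ for all $v$, and $\Phi_v'(0)=-1$ at $v=\sqrt{2/A}$.

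Otherwise, put $y=\log(A/\gamma)$ and $I=A-\gamma-\gamma y=\kappa^2/4$. Whenever $uv=y$, direct integration gives

$$\Phi_v'(u)=-I/u^2,\qquad\Theta(u,v)=u+I/u.$$

The choice $u=\kappa/2$, $v=y/u$ proves (1).

If $A>\gamma$, keep $u=\kappa/2$. The function $\Theta(u,\cdot)$ is concave and stationary at $y/u$, so it never exceeds $\kappa$.

If $A<\gamma$, put $v_0=\epsilon/\gamma$ and $u=y/\max(v,v_0)<0$. For $v\ge v_0$ we have $\Theta=u+I/u\le-2\sqrt I=\kappa$. For $v<v_0$ we have $\Theta(u,v)\le\Theta(u,v_0)+\gamma v_0\le\kappa+\epsilon$. ∎

### C.2 Proof of Theorem 2

**Upper bound.** If $\gamma=0$, apply Lemma C.1(1) with $v=\infty$ and $u=\sqrt A$. Assume now that $\gamma>0$. By Lemma B.4, the degrees below $r$ contribute at most $Ce^{(1-1/(rD))\tau^2}$, which is negligible.

Let $W_a$ be the span of the $e_j$ with $a\le\varepsilon_j<a+1$. Group the remaining monomials by the shells $a_1\ge\dots\ge a_r=:a$ of their $r$ factors of largest energy. There are at most $(\tau^2+1)^r=e^{o(\tau)}$ groups.

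Each group lies in the image of $V\otimes W_{a_1}\otimes\dots\otimes W_{a_r}$ under multiplication, where $V$ is spanned by the monomials counted by $\Psi(\tau^2-\sum_ia_i,\,a+1)$. By Lemma B.2, the group contributes at most

$$C\,\Psi\Big(\tau^2-\sum_ia_i,\ a+1\Big)\exp\Big(\sum_i(1-\delta_i/D)a_i\Big).$$

Since $q_r=q$ and $\delta_1\ge1$, we have

$$\sum_i\frac{\delta_ia_i}{D}\ge\gamma a+\frac{a_1-a}{D},\qquad\sum_ia_i\le ra+r(a_1-a).$$

Apply Lemma C.1(1) with $v=(a+1)/\tau$ and bounded $u$. For large $\tau$ we have $r|u|/\tau\le1/D$. The logarithm of the contribution is then at most

$$\tau^2+u\tau+\tau\Phi_v(u)-\big(\gamma-r|u|/\tau\big)a+o(\tau).$$

Fix a large $v_1$. If $v\le v_1$, take $u=u(v)$ from Lemma C.2(2), which gives $\tau^2+(\kappa+\epsilon)\tau+o(\tau)$. If $v>v_1$, take $u=1$ and use Lemma C.1(1) with $v=\infty$ instead. This gives $\tau^2+(1+A-\gamma v_1/2)\tau+o(\tau)$, which is smaller when $v_1$ is large enough. Letting $\epsilon\downarrow0$ proves the upper bound in (C.1).

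**Lower bound.** Fix $(u,v)$ with $\Phi_v'(u)=-1$, and fix $\epsilon>0$. Let $V$ be spanned by the monomials counted by

$$\Psi\big(\tau^2-(rv+\epsilon)\tau,\ v\tau\big).$$

The $e_j$ with $\varepsilon_j\le v\tau$ span $E_{F_0}$ for some $F_0\asymp e^{v\tau/D}$. A unit element of the Lie algebra is a bounded vector field on $M$, so it acts on $E_{F_0}$ with norm at most $CF_0$. The monomials in $V$ have degree at most $\tau^2/\varepsilon_1$. Lemma B.3 thus applies with $F=C\tau^2F_0$ and gives

$$\dim\big(V\otimes\mathrm{Sym}^rE_{C_0F}\big)^G\ge F^{rD-q}\dim V.$$

Let $W$ be the orthogonal complement of $E_{F_0}$ in $E_{C_0F}$. The complement of $\mathrm{Sym}^rW$ in $\mathrm{Sym}^rE_{C_0F}$ is a quotient of $E_{C_0F}^{\otimes(r-1)}\otimes E_{F_0}$. Since $q_{r-1}=q$, Lemma B.2 bounds its contribution by $CF^{(r-1)D-q}F_0^D\dim V$. This is negligible because $F/F_0\to\infty$. Therefore

$$\dim(V\otimes\mathrm{Sym}^rW)^G\ge\tfrac12F^{rD-q}\dim V=e^{(r-\gamma)v\tau+o(\tau)}\dim V.$$

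Multiplication is injective on $V\otimes\mathrm{Sym}^rW$, because the two factors use disjoint sets of variables. The resulting monomials have energy at most

$$\tau^2-(rv+\epsilon)\tau+r\big(v\tau+O(\log\tau)\big)\le\tau^2.$$

Lemma C.1(2) now gives

$$\log X(\tau^2)\ge\tau^2+\big(\Theta(u,v)-\epsilon\big)\tau+o(\tau).$$

If $\gamma>0$, choose $(u,v)$ by Lemma C.2(1). If $\gamma=0$, the pair that this lemma associates with any $\gamma'>0$ satisfies $u+\Phi_v(u)\ge\kappa(A,\gamma')$, and $\kappa(A,\gamma')\to2\sqrt A$ as $\gamma'\downarrow0$. This proves (C.1). ∎

## D Generalization error

Parts 1 and 3 of the next lemma follow the standard analysis of KRR (Caponnetto and De Vito, 2007). We include the proofs because polynomial kernels are unbounded.

**Lemma D.1.** *Let $k$ be a kernel from Theorem 3, and fix $\delta>0$. The following hold for large $n$ and $n^{-1+\delta}\le\lambda\le1$.*

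1. *$\sup_{\mathcal B}R(\hat f_\lambda)\le3\lambda+\frac2{n\lambda}\int_0^\lambda N(t)\,dt$. The same bound holds for KRR with $k_G$, with $N_G$ in place of $N$.*
2. *If $\mu\le\lambda/2$ is a positive eigenvalue of $k_G$, then $\mathcal R_n(k)\ge\min\{\mu/4,\ N(3\lambda)/(24n)\}$.*
3. *$\mathcal R_n^*\ge c\min\{\lambda,\ N_G(\lambda)/n\}$.*

*Proof.* Let $S=\mathbb E[k_x\otimes k_x]$ be the covariance operator on $\mathcal H$, where $k_x=k(x,\cdot)$, and let $\hat S$ be its empirical version. Write $S_\lambda=S+\lambda$ and $\hat S_\lambda=\hat S+\lambda$. The group acts orthogonally on $\mathcal H$ and commutes with $S$. The subspace $\mathcal H^G$ has reproducing kernel $k_G$. Given the inputs, the risk of $\hat f_\lambda$ equals

$$\lambda^2\big\|S^{1/2}\hat S_\lambda^{-1}f_\star\big\|_{\mathcal H}^2+\frac1n\mathrm{tr}\big(S\hat S\hat S_\lambda^{-2}\big). \tag{D.1}$$

*Concentration.* We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for operators). Suppose independent centred self-adjoint operators satisfy $\|X_i\|\le U$ and $\sum_i\mathbb EX_i^2\preceq W$. Then for $t\ge\|W\|^{1/2}+U/3$,

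$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le C\,\frac{\mathrm{tr}\,W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Ut/3}\Big).$$

Apply it to the centred versions of

$$n^{-1}S_\lambda^{-1/2}(k_{x_i}\otimes k_{x_i})S_\lambda^{-1/2}\,\mathbf 1\{k(x_i,x_i)\le n^{\delta/2}\}.$$

We may take $U=n^{-\delta/2}$, $W=n^{-\delta/2}SS_\lambda^{-1}$ and $t=1/4$, with $\mathrm{tr}\,W/\|W\|\le Cn$. All moments of $k(x,x)$ are finite. The truncation therefore changes the mean of the sum by $o(1)$, and it affects the sample with probability $O(n^{-3})$. Thus, with probability $1-O(n^{-3})$,

$$\tfrac12S_\lambda\preceq\hat S_\lambda\preceq\tfrac32S_\lambda. \tag{D.2}$$

(1) On the event (D.2), the first term of (D.1) is at most $2\lambda$. The second is at most

$$\frac2n\mathrm{tr}(SS_\lambda^{-1})\le\frac2n\sum_m\min\Big(1,\frac{\lambda_m(k)}{\lambda}\Big)=\frac2{n\lambda}\int_0^\lambda N(t)\,dt.$$

Since $\hat S$ has rank at most $n$, (D.1) is always at most $\|S\|(1+1/\lambda)$. The complementary event thus contributes $O(n^{-2})\le\lambda$. The proof for $k_G$ is identical, because $k_G(x,x)\le k(x,x)$.

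(2) First consider a ridge $\lambda'\le\lambda$. The variance term in (D.1) is nonincreasing in the ridge, so it suffices to bound it at $\lambda$. On the event (D.2),

$$\hat S\succeq\tfrac12(S-\lambda),\qquad S\succeq\tfrac13(2\hat S-\lambda).$$

By the first inequality, $\hat S$ has at least $N(3\lambda)$ eigenvalues $t\ge\lambda$. By the second, each of them contributes at least $t^2/(3(t+\lambda)^2)\ge1/12$ to the trace. The risk is therefore at least $N(3\lambda)/(24n)$.

Now consider $\lambda'\ge\lambda$. Let $f_\star$ be an invariant unit eigenvector of $S$ with eigenvalue $\mu$. Then

$$\mathbb E\langle f_\star,\hat f_{\lambda'}\rangle_{\mathcal H}=\mathbb E\langle f_\star,\hat S\hat S_{\lambda'}^{-1}f_\star\rangle_{\mathcal H}\le\mu/\lambda'\le\tfrac12.$$

By Jensen's inequality, the risk is at least $\mu\,\mathbb E(1-\langle f_\star,\hat f_{\lambda'}\rangle_{\mathcal H})^2\ge\mu/4$. This bound also applies to $P\hat f_{\lambda'}$, which has the same inner product with $f_\star$.

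(3) Let $J=N_G(\lambda)\ge1$, and let $f_1,\dots,f_J$ be the leading eigenfunctions of $k_G$, orthonormal in $L^2(\nu)$. With $a^2=\min(\lambda/J,1/n)$, all functions $\sum_j\pm af_j$ lie in $\mathcal B$. Changing one sign gives a Kullback–Leibler divergence of $2na^2\le2$ between the laws of the sample. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that, in the worst case, every estimator gets a constant fraction of the signs wrong in expectation. Hence $\mathcal R_n^*\ge cJa^2$. ∎

*Proof of Theorem 3.* For polynomial kernels, Appendix B gives

$$N_G(t)\asymp t^{-1/\alpha_G},\qquad N(t)\asymp t^{-1/\alpha}\log^{p-1}(1/t).$$

Since $\alpha_G>\alpha>1$, the average of either function over $(0,\lambda)$ has the order of its value at $\lambda$. Parts 1 and 3 of Lemma D.1, at $\lambda=n^{-\alpha_G/(\alpha_G+1)}$, give the rates of $\mathcal R_n(k_G)$ and $\mathcal R_n^*$.

The estimate for $N_G$ also shows that $k_G$ has an eigenvalue in $[c\lambda,\lambda/2]$ for all small $\lambda$. Parts 1 and 2, at $\lambda=(\log^{p-1}n/n)^{\alpha/(\alpha+1)}$, then give the rate of $\mathcal R_n(k)$. The bound for $P\hat f_\lambda$ gives the last item of Remark 2.

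For the RBF kernel, write $\lambda=e^{-\alpha\tau^2}$, and let $\kappa$ be the constant of the kernel in use. By Theorem 2, its counting function at $\lambda$, the same function at $3\lambda$, and its average over $(0,\lambda)$ all equal $\exp(\tau^2+\kappa\tau+o(\tau))$. Moreover, $N_G(\lambda e^{-\epsilon\tau})>N_G(\lambda/2)$ for each fixed $\epsilon>0$ and large $\tau$. Hence $k_G$ has an eigenvalue in $[\lambda e^{-o(\tau)},\lambda/2]$.

Choose $\tau>0$ so that $(\alpha+1)\tau^2+\kappa\tau=\log n$. The corresponding upper and lower bounds of Lemma D.1 then all equal $\lambda e^{o(\tau)}$. Finally,

$$\log\lambda=-\frac{\alpha}{\alpha+1}\log n+\frac{\alpha\kappa+o(1)}{(\alpha+1)^{3/2}}\sqrt{\log n}.\qquad∎$$
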